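\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[numbers,sort]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tS}{\mathsf S}
\newcommand{\tF}{\mathsf F}
\newcommand{\ob}{{\bar b}}
\newcommand{\va}{\bm a}
\newcommand{\vg}{\bm g}
\newcommand{\vj}{\bm j}
\newcommand{\vu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\vw}{\bm w}
\newcommand{\vx}{\bm x}
\newcommand{\vxi}{\bm\xi}
\newcommand{\vmu}{\bm\mu}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bJ}{\mathbf J}
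\newcommand{\bD}{\mathbf D}
\newcommand{\csum}{\sum\nolimits^{\mathrm c}_k}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{High-dimensional Learning with Noisy Labels\\ without Moment Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the limiting law of the decision function of a linear classifier trained on noisy labels, when the dimension and the sample size are comparable and the features may be heavy-tailed or sparse. For Gaussian features and the squared loss, El Firdoussi and Seddik showed that this law is Gaussian. We allow any i.i.d.\ noise entries whose normalized sums converge in distribution, with no moment or symmetry assumption, and any smooth convex loss that is bounded below. For a delocalized class mean, we prove that the decision function converges to an infinitely divisible law, which is uniquely determined by a distributional fixed-point equation. The limit is Gaussian if and only if the sums of the entries have a Gaussian limit. For stable features, we deduce that strong regularization drives the accuracy to chance, and that the label weights which are optimal for Gaussian data are in general no longer optimal.
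\end{abstract}

\section{Introduction}

Sharp predictions in high-dimensional learning nearly always end with a Gaussian law. Learning with noisy labels is one example. El Firdoussi and Seddik \cite{source} studied the \emph{Labels-Perturbed Classifier} (LPC), a ridge classifier whose targets are reweighted noisy labels. Their main result \cite[Theorem 4.2]{source} states that, on a Gaussian mixture, its decision function is asymptotically Gaussian with explicit mean and variance. From this they derived optimal label weights, which beat the unbiased correction of \cite{natarajan}. They also remarked that independent entries with a bounded fourth moment should give the same answer.

Many features do not behave in this way. Word counts, for instance, are sparse and heavy-tailed. A few coordinates then carry a fixed share of the norm of each sample, and quadratic forms in the data do not concentrate. Deterministic equivalents for the entries of the resolvent are lost, and so is Gaussian universality.

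For sums of independent variables, the classical answer is to replace the Gaussian law by the infinitely divisible laws. We prove the corresponding statement for LPC. \emph{Whenever sums of the noise entries have a limit law, with characteristic exponent $\Psi$, the noise in the decision function has a limit law with exponent $\eta\,\E\Psi(\theta W)$.} Here $\eta=\lim p/n$, and $W$ follows the limiting distribution of the rescaled weights, which we characterize. The theorem treats Gaussian, heavy-tailed and sparse features together, and holds for a broad class of convex losses. It contains the theorem of \cite{source} and gives a necessary and sufficient condition for Gaussianity.

Section \ref{sec:related} reviews earlier work. Section \ref{sec:setting} describes the model and the classical facts we need. Section \ref{sec:main} states the results, and Section \ref{sec:conclusion} lists what remains open. The proofs are in the Appendix.

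\section{Related work}\label{sec:related}

\textit{Gaussian mixtures:} Exact asymptotics are known for regularized discriminant analysis \cite{dobriban}, for convex losses \cite{mai19,mignacco} and for several classes \cite{loureiro,ghane}. Label noise is treated in \cite{source}, and retraining on noisy labels in \cite{javanmard}. \textit{Universality:} Such formulas extend to other data under tail or moment conditions, or under Gaussianity of projections \cite{montanari,han,dandi}. \textit{Breakdown of universality:} Non-Gaussian scores appear in linear factor mixtures \cite{mai24} and for concentrated data \cite{yaakoubi}; see also \cite{zhang}. In \cite{mai24,yaakoubi}, the score is a fixed projection of the test point plus a Gaussian term. The heavy-tailed model of \cite{adomaityte} is Gaussian given one random scale per sample. \textit{Heavy-tailed random matrices:} Limiting spectra are known for stable entries \cite{benarous,belinschi,bordenave} and for L\'evy--Khintchine arrays \cite{jung}. These results describe the diagonal of the resolvent, whereas the ridge weights also involve its off-diagonal entries.

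The closest work, besides \cite{source}, is that of Takanami, Takahashi and Kabashima \cite{takanami}. They give asymptotic predictions for empirical risk minimization with symmetric stable entries, and state a universality law for infinite-variance features. The observation that such features form a separate universality class is theirs. To our knowledge, no rigorous limit theorem was previously available in that regime. Our result also covers skewed entries, sparse entries, and limits with both a Gaussian part and jumps.

The proof uses several known ideas: the cavity or leave-one-out method \cite{mpv,elkaroui}, the two-copy technique for distributional equations \cite{aldousb}, invariance of random trees under a change of root \cite{aldousl}, and monotonicity arguments in the spirit of \cite{minty}.

\section{Problem setting and Background}\label{sec:setting}

\subsection{Binary classification with noisy labels}

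We observe $n$ i.i.d.\ pairs $(\vx_i,\tilde y_i)\in\R^p\times\{\pm1\}$. A sample belongs to class $\mathcal C_a$, $a\in\{1,2\}$, with probability $\pi_a\in(0,1)$, and its true label is then $y_i=(-1)^a$. The label $\pm1$ is flipped with probability $\varepsilon_\pm$, where $\varepsilon_++\varepsilon_-<1$, to give $\tilde y_i$. The features are
\[
\vx_i=y_i\vmu+\bm z_i .
\]
The entries $z_{ij}$ are i.i.d.\ and independent of the labels. Their law may depend on $n$. For a fixed $\gamma>0$, we study
\begin{equation}\label{eq:erm}
\hat\vw=\argmin_{\vw\in\R^p}\ \frac1n\sum_{i=1}^n\ell(\vw^\top\vx_i,\tilde y_i)+\frac\gamma2\|\vw\|^2 .
\end{equation}
Throughout, the functions $\ell(\cdot,\pm1)$ are \emph{convex, bounded below, and have Lipschitz derivatives}. We normalize them so that $\ell\ge0$, and fix a Lipschitz constant $L\ge1/\gamma$ for $\ell'$.

\paragraph{Labels-Perturbed Classifier}
The LPC of \cite{source}, with parameters $\rho_++\rho_-\ne1$, is the case
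\begin{equation}\label{eq:lpc}
\ell(s,\tilde y)=\tfrac12(s-T)^2,\qquad T=\lambda_{\tilde y}\,\tilde y,\qquad
\lambda_\pm=\frac{1-\rho_\mp+\rho_\pm}{1-\rho_+-\rho_-}.
\end{equation}
Every target function with $T(+1)\ne T(-1)$ arises in this way. The logistic loss, with or without label smoothing, and the Huber and squared hinge losses are also admissible.

\subsection{Background on infinitely divisible laws}

We use the following classical facts \cite[Chapter 15]{kallenberg}.

\begin{lemma}[Limits of i.i.d.\ arrays]\label{lem:classical}
Let $A=z_{11}/\sqrt n$. Suppose that the sum of $n$ independent copies of $A$ converges in distribution. Then the limit has characteristic function $e^{-\Psi}$, where
\[
\Psi(\theta)=-\mathrm i d\theta+\tfrac12\sigma^2\theta^2+\int\big(1-e^{\mathrm i\theta a}+\mathrm i\theta a\one_{|a|\le1}\big)\,\Pi(\mathrm da),
\]
and $\Pi$ is a measure on $\R\setminus\{0\}$ that integrates $\min(a^2,1)$. Moreover, $n(1-\E e^{\mathrm i\theta A})\to\Psi(\theta)$ locally uniformly. For every $\delta>0$ with $\Pi\{\pm\delta\}=0$, the measures $n\PP(A\in\cdot)$ converge weakly to $\Pi$ on $\{|a|>\delta\}$, the numbers $n\E[A\one_{|A|\le\delta}]$ converge, and
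\[
n\E[A^2\one_{|A|\le\delta}]\to\sigma^2+\int_{|a|\le\delta}a^2\,\Pi(\mathrm da).
\]
In particular, $n|1-\E e^{\mathrm i\theta A}|\le C(1+\theta^2)$.
\end{lemma}

Three examples show the range of this hypothesis.
\begin{itemize}
\item \textit{Finite variance.} A fixed law with mean $0$ and variance $1$ gives $\Psi(\theta)=\theta^2/2$.
\item \textit{Heavy tails.} Symmetric variables with Pareto tails of index $\alpha\in(0,2)$, multiplied by a suitable constant times $n^{1/2-1/\alpha}$, give $\Psi(\theta)=|\theta|^\alpha$. The factor only fixes the units in which $\vmu$ and $\gamma$ are measured.
\item \textit{Sparse features.} Standardized Bernoulli$(c/n)$ entries give $\sigma=0$, and $\Pi$ is a mass $c$ at $c^{-1/2}$.
\end{itemize}

\section{Main Results}\label{sec:main}

\subsection{Asymptotic behavior of the classifier}

\begin{assumption}[Growth rates]\label{ass}
As $n\to\infty$:
\begin{enumerate}
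\item[1)] $p/n\to\eta\in(0,\infty)$;
\item[2)] the empirical law of $m_j=\sqrt n\,\mu_j$, $j\le p$, converges in the Wasserstein distance $\mathcal W_2$ to a law $P_m$;
\item[3)] the sum of $n$ independent copies of $z_{11}/\sqrt n$ converges in distribution.
\end{enumerate}
\end{assumption}

Condition 2) gives $\|\vmu\|^2\to\mu_*^2:=\eta\E m^2$, where $m\sim P_m$. For Gaussian noise it amounts to convergence of $\|\vmu\|$, since $\vmu$ can be rotated onto a constant vector. For other laws it rules out the localized effects studied in \cite{mai24}.

To describe the limit, we regard samples and features as vertices of two types $b\in\{\tS,\tF\}$, and write $\ob$ for the opposite type. Each vertex has a random mark, which determines a number $u$ and a function $\phi$:
\begin{center}
\begin{tabular}{lccccc}
\toprule
type $b$ & mark & $u$ & $\phi(s)$ & sign $e_b$ & intensity $\eta_b$\\
\midrule
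sample $\tS$ & $(y,\tilde y)$ & $y$ & $\ell'(s,\tilde y)$ & $+1$ & $\eta$\\
feature $\tF$ & $m\sim P_m$ & $m$ & $s/\gamma$ & $-1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Let $\mathcal H$ be the set of nondecreasing $L$-Lipschitz functions on $\R$, with the topology of locally uniform convergence. A function $h\in\mathcal H$ will describe how the loss derivative of a sample, or the weight of a feature, responds to an external field.

\begin{definition}[Cavity equations]\label{def:cavity}
For each type $b$, let $\chi_b\in[0,L]$ and let $Q_b$ be a law of $(\text{mark},h)$, with $h\in\mathcal H$ and $\E_b h(0)^2<\infty$. Draw independently a mark of type $b$, a variable $G\sim\mathcal N(0,1)$, and a Poisson process $(a_k,h_k)_k$ whose intensity is the product of $\eta_b\Pi$ and the law of $h$ under $Q_\ob$. Put $\tau_b^2=\eta_b\sigma^2\E_\ob h(0)^2$ and
\begin{equation}\label{eq:S}
S(t)=\tau_bG-\eta_b\sigma^2\chi_\ob\,t+e_b\Big\{\eta_b\,u\,\E_\ob[u\,h(0)]+\eta_b\,d\,\E_\ob h(0)+\csum a_kh_k(-e_ba_kt)\Big\}.
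\end{equation}
Here $\sum^{\mathrm c}$ is the limit, as $\delta\to0$, of the sum over $|a_k|>\delta$ minus $\eta_b\E_\ob[h(0)]\int_{\delta<|a|\le1}a\,\Pi(\mathrm da)$. Let $h(\xi)$ be the unique $t$ such that
\begin{equation}\label{eq:h}
t=\phi\big(\xi+S(t)\big).
\end{equation}
We call $(Q_b,\chi_b)_b$ a \emph{solution} if, for both types, the pair $(\text{mark},h)$ so constructed has law $Q_b$ and $\tau_b\chi_b=\E[G\,h(0)]$.
\end{definition}

The construction is well defined. At $t=0$, the compensated sum over $|a_k|\le1$ converges in $L^2$. Its increments in $t$ converge absolutely, because $\sum_ka_k^2<\infty$. Thus $S$ is continuous and nonincreasing, so \eqref{eq:h} has one root and $h\in\mathcal H$.

\begin{theorem}[Infinite divisibility of LPC]\label{thm:main}
Let $\hat\vw$ be given by \eqref{eq:erm}, and let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] The cavity equations have a solution. The law under $Q_\tF$ of $(m,W)$, where $W=h(0)$, is the same for all solutions.
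\item[(ii)] The empirical law of $(\sqrt n\,\mu_j,\sqrt n\,\hat w_j)_{j\le p}$ converges to the law of $(m,W)$ in $\mathcal W_2$, in probability.
\item[(iii)] Let $\vx\in\mathcal C_a$ be an independent test sample. The conditional law of $\hat\vw^\top\vx$ given the training set converges weakly, in probability, to the law of $(-1)^aM+X$, where
\[
\boxed{M=\eta\,\E[mW],\qquad \E e^{\mathrm i\theta X}=\exp\big(-\eta\,\E\Psi(\theta W)\big).}
\]
\item[(iv)] Suppose that $\PP(\ell'(0,\tilde y)\ne0)>0$. Then $X$ is Gaussian, possibly degenerate, if and only if $\Pi=0$.
\end{enumerate}
\end{theorem}

The law of the entries therefore matters only through $\Psi$. Their mean and variance do not suffice: the sparse features above match the first two moments of the Gaussian model, but their limit is not Gaussian. Without jumps, the equations become scalar and we recover \cite[Theorem 4.2]{source}.

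\begin{corollary}[Gaussian case]\label{cor:gauss}
Let $\Psi(\theta)=\theta^2/2$ and let the loss be \eqref{eq:lpc}. Let $\delta_0>0$ solve $\eta=\gamma\delta_0+\delta_0/(1+\delta_0)$. Put
\[
h_0=1-\frac{\eta}{(1+\gamma(1+\delta_0))^2},\qquad D_0=\mu_*^2+1+\gamma(1+\delta_0).
\]
Then the limit in (iii) is $\mathcal N((-1)^aM,\nu-M^2)$, with
\[
M=\frac{\mu_*^2\,\E[yT]}{D_0},\qquad
\nu=\frac{\mu_*^2(\E[yT])^2}{h_0D_0}\Big(\frac{\mu_*^2+1}{D_0}-2(1-h_0)\Big)+\frac{1-h_0}{h_0}\,\E T^2 .
\]
\end{corollary}

Let $\mathcal A_{\rm test}$ be the probability, given the training set, that $\sign(\hat\vw^\top\vx)$ equals the true label of a test sample. Part (iii) gives its limit at once.

\begin{proposition}[Asymptotic test accuracy]\label{prop:acc}
If $X$ has no atom at $\pm M$, then $\mathcal A_{\rm test}\to\pi_1\PP(X<M)+\pi_2\PP(X>-M)$ in probability. In particular, if $\Psi(\theta)=|\theta|^\alpha$ and $W$ is not almost surely zero, then
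\[
\mathcal A_{\rm test}\to F_\alpha(M/s_\alpha),\qquad s_\alpha=(\eta\,\E|W|^\alpha)^{1/\alpha},
\]
where $F_\alpha$ is the distribution function of the stable law with exponent $|\theta|^\alpha$.
\end{proposition}

\begin{remark}[On the loss]
The lower bound on $\ell$ cannot simply be removed. Take $\ell(s,\tilde y)=-\tilde ys$, $\vmu=0$ and symmetric $\alpha$-stable entries with $\alpha<2$. The variables $\sqrt n\,\hat w_j$ are then i.i.d.\ and $\alpha$-stable. Hence $\frac1n\sum_j|\sqrt n\,\hat w_j|^\alpha\to\infty$ in probability, and the decision function is not tight.
\end{remark}

\subsection{Label weights under heavy tails}

In Corollary \ref{cor:gauss}, the accuracy depends on the targets only through $\E[yT]/(\E T^2)^{1/2}$. By Cauchy--Schwarz, the best choice for every $\gamma$ is $T\propto q$, where $q(\tilde y)=\E[y\mid\tilde y]$. This is the optimized classifier of \cite{source}. Heavy tails change the criterion.

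\begin{proposition}[Strong regularization]\label{prop:stable}
Let $\Psi(\theta)=|\theta|^\alpha$ with $0<\alpha<2$, and let the loss be \eqref{eq:lpc}. Put $c_\alpha=\frac2\pi\Gamma(\alpha)\sin\frac{\pi\alpha}2$. Then
\[
\lim_{\gamma\to\infty}(\log\gamma)^{1/\alpha}\,\frac M{s_\alpha}
=\mu_*^2\Big(\frac2{\eta\alpha c_\alpha}\Big)^{1/\alpha}\frac{\E[yT]}{(\E|T|^\alpha)^{1/\alpha}} .
\]
For $\alpha>1$, the last ratio is maximized by
\[
\boxed{T^*(\tilde y)=\sign(q(\tilde y))\,|q(\tilde y)|^{1/(\alpha-1)}.}
\]
For $\alpha\le1$, it is maximized by a target $T^*$ that vanishes on one of the two noisy labels. If $\mu_*>0$ and $|q(+1)|$, $|q(-1)|$ are distinct and nonzero, then $T^*$ has strictly larger limiting accuracy than $T\propto q$ for all large $\gamma$.
\end{proposition}

Thus the limiting accuracy tends to $1/2$ as $\gamma\to\infty$, for every $\alpha<2$. For Gaussian data it stays above $1/2$ whenever $\mu_*\E[yT]>0$.

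\section{Conclusion \& future directions}\label{sec:conclusion}

The Gaussianity of LPC is the case without jumps of a general limit theorem, valid for every i.i.d.\ noise array whose sums converge in law. Jumps change the law of the decision function, the effect of regularization and the best label weights.

Our theorem gives no rate of convergence. It does not cover correlated entries, or corrected losses that are nonconvex or unbounded below. The optimal label weights at a fixed $\gamma$ are determined by the cavity equations, but we have no closed form for them when $\Pi\ne0$.

\begin{thebibliography}{99}\small
\bibitem{adomaityte} U. Adomaityte, G. Sicuro and P. Vivo. Classification of heavy-tailed features in high dimensions: a superstatistical approach. arXiv:2304.02912.
\bibitem{aldousb} D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. \emph{Ann. Appl. Probab.} 15, 2005.
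\bibitem{aldousl} D. Aldous and R. Lyons. Processes on unimodular random networks. \emph{Electron. J. Probab.} 12, 2007.
\bibitem{belinschi} S. Belinschi, A. Dembo and A. Guionnet. Spectral measure of heavy tailed band and covariance random matrices. \emph{Comm. Math. Phys.} 289, 2009.
\bibitem{bellec} P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 2021.
\bibitem{benarous} G. Ben Arous and A. Guionnet. The spectrum of heavy tailed random matrices. \emph{Comm. Math. Phys.} 278, 2008.
\bibitem{bordenave} C. Bordenave, P. Caputo and D. Chafa\"i. Spectrum of large random reversible Markov chains: heavy-tailed weights on the complete graph. \emph{Ann. Probab.} 39, 2011.
\bibitem{dandi} Y. Dandi, L. Stephan, F. Krzakala, B. Loureiro and L. Zdeborov\'a. Universality laws for Gaussian mixtures in generalized linear models. \emph{NeurIPS} 36.
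\bibitem{dobriban} E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. \emph{Ann. Statist.} 46, 2018.
\bibitem{source} A. El Firdoussi and M. E. A. Seddik. High-dimensional learning with noisy labels. arXiv:2405.14088.
\bibitem{elkaroui} N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. \emph{PNAS} 110, 2013.
\bibitem{ghane} R. Ghane, V. Malik and B. Hassibi. A convex Gaussian min-max theorem for matrix variables. arXiv:2612.44434.
\bibitem{han} Q. Han and Y. Shen. Universality of regularized regression estimators in high dimensions. \emph{Ann. Statist.} 51, 2023.
\bibitem{javanmard} A. Javanmard, R. Das, A. Epasto and V. Mirrokni. Self-boost via optimal retraining: an analysis via approximate message passing. arXiv:2505.15195.
\bibitem{jung} P. Jung. L\'evy--Khintchine random matrices and the Poisson weighted infinite skeleton tree. \emph{Trans. Amer. Math. Soc.} 370, 2018.
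\bibitem{kallenberg} O. Kallenberg. \emph{Foundations of Modern Probability}, 2nd ed. Springer, 2002.
\bibitem{last} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{loureiro} B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala and L. Zdeborov\'a. Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions. arXiv:2106.03791.
\bibitem{mai19} X. Mai and Z. Liao. High dimensional classification via regularized and unregularized empirical risk minimization: precise error and optimal loss. arXiv:1905.13742.
\bibitem{mai24} X. Mai and Z. Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609.
\bibitem{mpv} M. M\'ezard, G. Parisi and M. A. Virasoro. \emph{Spin Glass Theory and Beyond}. World Scientific, 1987.
\bibitem{mignacco} F. Mignacco, F. Krzakala, Y. M. Lu and L. Zdeborov\'a. The role of regularization in classification of high-dimensional noisy Gaussian mixture. arXiv:2002.11544.
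\bibitem{minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.
\bibitem{montanari} A. Montanari and B. Saeed. Universality of empirical risk minimization. \emph{COLT}, 2022.
\bibitem{natarajan} N. Natarajan, I. S. Dhillon, P. Ravikumar and A. Tewari. Cost-sensitive learning with noisy labels. \emph{JMLR} 18, 2018.
\bibitem{takanami} K. Takanami, T. Takahashi and Y. Kabashima. Asymptotic analysis of empirical risk minimization on entry-wise i.i.d.\ heavy-tailed data. arXiv:2610.07637.
\bibitem{yaakoubi} C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.
\bibitem{zhang} T. Zhang, C. Louart, M. Tiomoko and Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.
\end{thebibliography}

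\appendix
\section*{Appendix}
Section \ref{app:lemmas} collects preliminary lemmas. Section \ref{app:main} proves Theorem \ref{thm:main} and Corollary \ref{cor:gauss}. Section \ref{app:stable} proves Proposition \ref{prop:stable}.

The optimality conditions form a monotone system with a skew-symmetric interaction. We add a small Gaussian field to this system, which lets us remove one vertex without moment bounds. Skew-symmetry survives in the limit as a balance identity. That identity gives uniqueness, and it also shows that no second moment is lost in the limit.

\section{Useful lemmas}\label{app:lemmas}

Let $A_{ij}=z_{ij}/\sqrt n$ and $B_{ij}=A_{ij}+y_im_j/n$, and put $\bJ=\left(\begin{smallmatrix}0&\mathbf B\\-\mathbf B^\top&0\end{smallmatrix}\right)$. This matrix is indexed by the $n+p$ vertices. For a field $\vxi\in\R^{n+p}$, consider the system
\begin{equation}\label{eq:system}
v_k=\phi_k(s_k),\qquad \bm s=\vxi+\bJ\vv .
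\end{equation}
Each $\phi_k$ is nondecreasing and $L$-Lipschitz, so
\begin{equation}\label{eq:mono}
(\phi_k(s)-\phi_k(s'))(s-s')\ge L^{-1}(\phi_k(s)-\phi_k(s'))^2 .
\end{equation}

\begin{lemma}[Finite system]\label{lem:finite}
System \eqref{eq:system} has a unique solution $\vv(\vxi)$, and the feature part of $\vv(0)$ is $\sqrt n\,\hat\vw$. The map $\vv(\cdot)$ is monotone and $L$-Lipschitz. For a constant $C$ that does not depend on $\bJ$,
\begin{equation}\label{eq:energy}
\vv^\top(\bm s-\vxi)=0,\qquad v_ks_k\ge\frac{v_k^2}{2L}-C,\qquad\|\vv\|^2\le C(n+\|\vxi\|^2).
\end{equation}
\end{lemma}

\begin{proof}
The system is the optimality condition of the strongly convex function
\[
\bm\omega\mapsto\sum_i\ell(\xi_i+(\mathbf B\bm\omega)_i,\tilde y_i)+\frac\gamma2\|\bm\omega\|^2-\sum_j\xi_j\omega_j ,
\]
where $i$ runs over samples and $j$ over features. This gives the first sentence. Skew-symmetry of $\bJ$ and \eqref{eq:mono} give $(\vv-\vv')^\top(\vxi-\vxi')\ge\|\vv-\vv'\|^2/L$, which proves the second.

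The identity in \eqref{eq:energy} is again skew-symmetry. For a feature, $v_ks_k=\gamma v_k^2$. For a sample, $\ell'(s)s\ge\ell(s)-\ell(0)$, and $\ell\ge(\ell')^2/(2L)$ because $\ell\ge0$ and $\ell'$ is $L$-Lipschitz. Summing over vertices gives the last bound.
\end{proof}

\begin{lemma}[Gaussian shifts]\label{lem:shift}
Let $\kappa>0$, and let $\vg$ be a standard Gaussian vector independent of a random pair $(\bm c,Y)$. For every measurable set $E$ and every $R>0$,
\[
\PP\big((\kappa\vg+\bm c,Y)\in E\big)\le\PP(\|\bm c\|>R)+e^{R^2/2\kappa^2}\,\PP\big((\kappa\vg,Y)\in E\big)^{1/2}.
\]
Hence a function of $(\kappa\vg,Y)$ that is $o_\PP(1)$ remains so after a shift with $\|\bm c\|=O_\PP(1)$.
\end{lemma}

\begin{proof}
Given $(\bm c,Y)$, the likelihood ratio of the shift has second moment $e^{\|\bm c\|^2/\kappa^2}$. Apply Cauchy--Schwarz on the event $\|\bm c\|\le R$.
\end{proof}

\begin{lemma}[Second-order Stein inequality \cite{bellec}]\label{lem:stein}
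For a Lipschitz map $F:\R^N\to\R^N$ and a standard Gaussian vector $\vg$,
\[
\E\big(\vg^\top F(\vg)-\operatorname{div}F(\vg)\big)^2\le\E\|F(\vg)\|^2+\E\|\nabla F(\vg)\|_{\rm F}^2 .
\]
\end{lemma}

Say that laws on $\mathcal H$ converge \emph{with second moments} if they converge weakly and $h(0)^2$ is uniformly integrable under them.

\begin{lemma}[Convergence of sums]\label{lem:sums}
Let $N/n\to\eta_b$. Let $h_1,\dots,h_N\in\mathcal H$ be deterministic, depending on $n$, with empirical law converging to $Q$ with second moments. Let $\delta_n\to0$ satisfy $n\E[A^2\one_{|A|\le\delta_n}]\to\sigma^2$. For independent copies $A_k$ of $A$, put
\begin{equation}\label{eq:Un}
U_n(t)=\sum_kA_kh_k(0)+\sum_{|A_k|>\delta_n}A_k\big(h_k(-e_bA_kt)-h_k(0)\big).
\end{equation}
The finite-dimensional laws of $U_n$ converge to those of
\[
U(t)=Z+\eta_bd\,\E_Qh(0)+\csum a_kh_k(-e_ba_kt).
\]
Here the Poisson process has intensity $\eta_b\Pi\otimes Q$, and $Z\sim\mathcal N(0,\eta_b\sigma^2\E_Qh(0)^2)$ is independent of it. The finite-dimensional laws of $U$ are continuous in $Q$ for convergence with second moments. The same holds for pairs $h=(h^1,h^2)$, with $\E[Z^iZ^j]=\eta_b\sigma^2\E_Q[h^i(0)h^j(0)]$.
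\end{lemma}

\begin{proof}
Fix $\delta>0$ with $\Pi\{\pm\delta\}=0$. In both $U_n$ and $U$, discard the increments $h(-e_bat)-h(0)$ with $|a|\le\delta$. The error in $L^1$ is at most $\eta_bL|t|\int_{|a|\le\delta}a^2\Pi(\mathrm da)+o(1)$, uniformly in $Q$. So it suffices to treat the truncated processes.

A linear combination of values of the truncated $U_n$ has the form $\sum_k\Theta(A_k,h_k)$. The function $\Theta$ is continuous on $|a|>\delta$ and equals $\theta ah(0)$ on $|a|\le\delta$, for some $\theta$. By Lemma \ref{lem:classical},
\[
n\big(1-\E e^{\mathrm i\Theta(A,h)}\big)\to\psi(h):=\Psi(\theta h(0))+\int_{|a|>\delta}\big(e^{\mathrm i\theta ah(0)}-e^{\mathrm i\Theta(a,h)}\big)\Pi(\mathrm da),
\]
uniformly on compact subsets of $\mathcal H$. Both sides are bounded by $C(1+h(0)^2)$, and $\max_kh_k(0)^2=o(n)$. Therefore $\prod_k\E e^{\mathrm i\Theta(A,h_k)}\to\exp(-\eta_b\E_Q\psi)$. This is the characteristic function of the same combination for $U$. Since $\psi$ is continuous, the formula also gives continuity in $Q$. For pairs, read $\theta h(0)$ as a scalar product.
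\end{proof}

We will use one more fact without comment. For nonincreasing continuous processes $S$ with a continuous limit, convergence of the finite-dimensional laws at rational times implies convergence in law for the locally uniform topology. In that topology, the function $h$ of \eqref{eq:h} and the number $S(h(0))$ depend continuously on $S$, because $t-\phi(\xi+S(t))$ increases with slope at least $1$.

\section{Analysis of the Labels-Perturbed Classifier}\label{app:main}

For $\kappa\ge0$, a \emph{$\kappa$-solution} is defined as in Definition \ref{def:cavity}, with $\tau_b^2$ increased by $\kappa^2$. We may then write $\tau_bG=\kappa g+Z$, where $g\sim\mathcal N(0,1)$ is independent of $Z$.

\subsection{Balance identity}

We run two copies of the construction together. For each type, let $R_b$ be a law of $(\text{mark},h^1,h^2)$ with $h^i(0)\in L^2$, and let $\chi_b^1,\chi_b^2\in[0,L]$. Draw four independent objects:
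\begin{itemize}
\item a mark of type $b$;
\item a Poisson process $(a_k,h^1_k,h^2_k)_k$ with intensity $\eta_b\Pi\otimes R_\ob$;
\item a centered Gaussian pair with $\E[Z^iZ^j]=\eta_b\sigma^2C^{ij}_\ob$, where $C_b^{ij}=\E_b[h^i(0)h^j(0)]$;
\item a pair of square-integrable external fields $(\xi^1,\xi^2)$, whose law may depend on $b$.
\end{itemize}
Define $S^i$ by \eqref{eq:S}, with $\xi^i+Z^i$ in place of $\tau_bG$, and define $h^i$ by \eqref{eq:h}. The copies may use different nondecreasing $L$-Lipschitz functions $\phi^i$. Put $v^i=h^i(0)$ and $s^i=S^i(v^i)$, and write $\Delta$ for the difference between the copies.

\begin{lemma}[Balance]\label{lem:balance}
Suppose that, for both types, the constructed triple has law $R_b$, that $\E[v^iZ^j]=\chi_b^i\E[Z^iZ^j]$, and that $\Delta v\,\Delta s$ is bounded below. Then
\[
\sum_b\eta_\ob\,\E_b\big[\Delta v\,(\Delta s-\Delta\xi)\big]=0 .
\]
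\end{lemma}

\begin{proof}
Fix $K\ge1$ with $\eta\,\Pi(|a|>K)^2<1$. We split $\Delta s-\Delta\xi$ according to \eqref{eq:S}. Since $\eta_b\eta_\ob=\eta$, a contribution to $\E_b[\Delta v(\Delta s-\Delta\xi)]$ cancels in the sum if it equals $\eta_b$ times a quantity that is antisymmetric in $(b,\ob)$.

\emph{Signal and drift.} These contribute $e_b\eta_b\E_b[u\Delta v]\,\E_\ob[u\Delta v]$ and $e_b\eta_bd\,\E_b[\Delta v]\,\E_\ob[\Delta v]$. Both cancel, and the compensator at any level $\delta$ cancels in the same way.

\emph{Gaussian part.} The terms $Z^i-\eta_b\sigma^2\chi^i_\ob v^i$ contribute
\[
\eta_b\sigma^2\sum_{i,j}(-1)^{i+j}\big(\chi_b^iC_\ob^{ij}-\chi_\ob^iC_b^{ij}\big),
\]
which cancels.

\emph{Jumps with $|a|\le K$.} The Mecke formula \cite[Theorem 4.1]{last} states that, for a Poisson process $\mathcal P$ with intensity $\Lambda$,
\[
\E\sum_{x\in\mathcal P}F(x,\mathcal P)=\int\E F(x,\mathcal P+\delta_x)\,\Lambda(\mathrm dx).
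\]
Add a point $(a,\bar h^1,\bar h^2)$ to our process. The new value $v_a^i$ and the value $\bar v_a^i$ at the added point solve
\begin{equation}\label{eq:edge}
v_a^i=h^i(e_ba\,\bar v_a^i),\qquad\bar v_a^i=\bar h^i(e_\ob a\,v_a^i).
\end{equation}
Here $h$ and $\bar h$ are independent, with laws given by $R_b$ and $R_\ob$. The number $v_a^i$ is the fixed point of a nonincreasing map. It is therefore unique, and
\[
|v_a^i|\le|h^i(0)|+LK|\bar h^i(0)| .
\]
The symmetric bound holds for $\bar v_a^i$. Hence the jumps with $\delta<|a|\le K$ contribute
\[
e_b\eta_b\int_{\delta<|a|\le K}a\,\E[\Delta v_a\,\Delta\bar v_a]\,\Pi(\mathrm da).
\]
System \eqref{eq:edge} is symmetric in the two types, so this cancels.

We may let $\delta\to0$. Indeed, the compensated sums at $t=0$ converge in $L^2$. The increments, multiplied by $\Delta v$, are dominated by $L(|v^1|+|v^2|)^2\sum_{|a_k|\le K}a_k^2$. This is integrable by the Mecke formula and the bound on $v_a^i$.

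\emph{Jumps with $|a|>K$.} Let $D$ be $\Delta v$ times the part of $\Delta s$ due to these jumps. All the other terms are integrable and $\Delta v\Delta s$ is bounded below, so the negative part of $D$ is integrable.

By the fixed-point hypothesis, we can generate the functions attached to each large jump by an independent copy of the construction, and continue recursively. The large jumps form a two-type Poisson Galton--Watson tree $\mathcal T$, which is finite by the choice of $K$. Each vertex $k$ of $\mathcal T$ carries independent local data: its mark, fields, Gaussian pair and jumps of size at most $K$. Let $S_k^{i,\le}$ be the nonincreasing function built from these data. Passing values down from the root gives a solution of
\[
v_k^i=\phi_k^i\big(S_k^{i,\le}(v_k^i)+(\bJ_{\mathcal T}\vv^i)_k\big),\qquad k\in\mathcal T,
\]
where $\bJ_{\mathcal T}$ is the skew-symmetric matrix of large jumps. By \eqref{eq:mono} this solution is unique, so it does not depend on which vertex is the root. The numbers $D_k=\Delta v_k(\bJ_{\mathcal T}\Delta\vv)_k$ sum to zero, and $D$ is the one at the root.

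Give the root type $b$ with probability $\eta_\ob/(1+\eta)$. Then $\mathcal T$ is the limit in law of the component of a uniform vertex in the bipartite random graph on $n+p$ vertices with edge probability $\Pi(|a|>K)/n$. Its law, with the independent data on edges and vertices, is thus invariant under moving the root to a uniform vertex of $\mathcal T$. Applying this to the positive and negative parts of $D$ gives $\E D=\E[|\mathcal T|^{-1}\sum_kD_k]=0$.
\end{proof}

\subsection{Uniqueness}

\begin{lemma}[Comparison]\label{lem:unique}
A $\kappa_1$-solution and a $\kappa_2$-solution can be coupled, with equal marks, so that
\[
\sum_b\eta_\ob\,\E_b\big(h^1(0)-h^2(0)\big)^2\le L^2(1+\eta)(\kappa_1-\kappa_2)^2 .
\]
\end{lemma}

\begin{proof}
The couplings $(R_\tS,R_\tF)$ with equal marks form a nonempty, convex and weakly compact set. The two-copy construction, with $\xi^i=\kappa_ig$ and the given numbers $\chi_b^i$, maps this set into itself. The map is continuous by Lemma \ref{lem:sums}, because the marginals are fixed. By the Schauder--Tychonoff theorem it has a fixed point.

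The value $v^i$ depends on the Gaussian variables only through $\kappa_ig+Z^i=\tau_b^iG^i$. Regressing $Z^j$ on this variable gives $\E[v^iZ^j]=\chi^i_b\E[Z^iZ^j]$; if $\tau_b^i=0$, both sides vanish. Lemma \ref{lem:balance} and \eqref{eq:mono} now yield
\[
L^{-1}\sum_b\eta_\ob\E_b(\Delta v)^2\le(\kappa_1-\kappa_2)\sum_b\eta_\ob\E_b[g\,\Delta v].
\]
The claim follows from Cauchy--Schwarz.
\end{proof}

\subsection{Removing one vertex}

To prove Theorem \ref{thm:main}(ii), we may take the $m_j$ to be i.i.d.\ with law $P_m$. Indeed, let $\bm m'$ be such a sample, independent of the data. After a permutation of $\bm m$ that is independent of the noise, $\|\bm m-\bm m'\|=o_\PP(\sqrt n)$. Then $\|\bJ-\bJ'\|=o_\PP(1)$. Treating $(\bJ-\bJ')\vv$ as a field in Lemma \ref{lem:finite} gives $\|\vv-\vv'\|=o_\PP(\sqrt n)$. From now on, the vertices of each type are therefore exchangeable.

Fix $\kappa>0$ and apply the field $\kappa\vg$, where $\vg$ is an independent standard Gaussian vector. Let $\bm\iota_k$ be the $k$th basis vector. The \emph{response} of vertex $k$ is
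\[
h_k(\xi)=v_k(\kappa\vg+\xi\bm\iota_k).
\]
It belongs to $\mathcal H$. We write $v_k=h_k(0)$, and note that $\E v_k^2\le C$ by \eqref{eq:energy}.

Remove a vertex $o$ of type $b$, and mark all quantities of the smaller system by $\circ$. Let $\va$ collect the noise entries $A_{ij}$ that link $o$ to the $N$ vertices of type $\ob$. Let $\vu$ collect the numbers $u_k$ of these vertices. Extend both vectors by zero on type $b$. Then $N/n\to\eta_b$, and the row of $\bJ$ at $o$ is $\vj=e_b(\va+u_o\vu/n)$. We have
\[
\|\va\|=O_\PP(1),\qquad\|u_o\vu/n\|=O_\PP(n^{-1/2}).
\]
When $v_o=t$, the other vertices take the values $\vv^\circ(\kappa\vg-t\vj)$. Thus $h_o$ is given exactly by \eqref{eq:h}, with the nonincreasing function
\[
S_n(t)=\kappa g_o+\vj^\top\vv^\circ(\kappa\vg-t\vj).
\]
When no argument is shown, $\vv^\circ$ means $\vv^\circ(\kappa\vg)$.

\begin{lemma}[Decoupling]\label{lem:cavity}
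(a) For each vertex $k\ne o$ and each $\xi$, we have $h_k(\xi)-h_k^\circ(\xi)=o_\PP(1)$.

(b) Put $\chi_n=(\kappa N)^{-1}\sum_{k\text{ of type }\ob}g_kv_k^\circ$. The distance from $\chi_n$ to $[0,L]$ is $o_\PP(1)$. If $\delta_n\to0$ slowly enough, then for every rational $t$,
\begin{equation}\label{eq:decouple}
S_n(t)=\kappa g_o-\eta_b\sigma^2\chi_nt+e_b\big\{u_o\,\vu^\top\vv^\circ/n+U_n(t)\big\}+o_\PP(1),
\end{equation}
where $U_n$ is \eqref{eq:Un} built from $\va$ and the functions $h_k^\circ$.
\end{lemma}

\begin{proof}
(a) Away from $o$, the vector $\vv-\vv^\circ$ has norm at most $L|v_o|\|\vj\|=O_\PP(1)$. By exchangeability, each of its coordinates is $o_\PP(1)$. This is the case $\xi=0$. Lemma \ref{lem:shift}, with the shift $\xi\bm\iota_k$, gives the general case.

(b) In the signal term $u_o\vu^\top\vv^\circ(\kappa\vg-t\vj)/n$, the shift can be dropped at a cost $O_\PP(n^{-1/2})$. We split $\va$ into large and small entries.

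\emph{Large entries.} Fix $k$ of type $\ob$, and let $\vj^{(k)}=\vj-e_ba_k\bm\iota_k$. The vector $\vv^\circ(\kappa\vg-t\vj)-\vv^\circ$ has norm $O_\PP(1)$, so its $k$th coordinate is $o_\PP(1)$. Since also $a_k=o_\PP(1)$,
\[
v_k^\circ(\kappa\vg-t\vj^{(k)})-v_k^\circ(\kappa\vg)=o_\PP(1).
\]
The left side does not involve $a_k$. The statement therefore remains true conditionally on $\delta<|a_k|\le K$, for fixed $0<\delta<K$. Under this conditional law, apply Lemma \ref{lem:shift} with the shift $-te_ba_k\bm\iota_k$. We get
\[
v_k^\circ(\kappa\vg-t\vj)-h_k^\circ(-e_ba_kt)=o_\PP(1).
\]
The conditioning event has probability $O(1/n)$. A union bound over $k$, followed by $K\to\infty$, gives
\begin{equation}\label{eq:large}
\sum_{|a_k|>\delta}|a_k|\,\big|v_k^\circ(\kappa\vg-t\vj)-h_k^\circ(-e_ba_kt)\big|=o_\PP(1).
\end{equation}
By a diagonal argument, choose $\delta_n\to0$ so slowly that \eqref{eq:large} holds with $\delta=\delta_n$ for all rational $t$. We also require $n\E[A^2\one_{|A|\le\delta_n}]\to\sigma^2$ and $n\delta_n^2\to\infty$.

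\emph{Small entries.} Let $\va_\le$ keep the entries with $|a_k|\le\delta_n$. The Jacobian $\bD=\nabla\vv^\circ$ exists almost everywhere, with $\|\bD\|\le L$ and $D_{kk}\in[0,L]$. Since $\vg$ has a density, Fubini's theorem gives, almost surely,
\begin{equation}\label{eq:integral}
e_b\va_\le^\top\big(\vv^\circ(\kappa\vg-t\vj)-\vv^\circ\big)=-\int_0^te_b\,\va_\le^\top\bD(\kappa\vg-t'\vj)\,\vj\ \mathrm dt' .
\end{equation}

Consider the integrand at $t'=0$, where $\bD$ is independent of $\va$. It equals $\va_\le^\top\bD\va+o_\PP(1)$. For the off-diagonal part of this form, truncate $\va$ at a level $K$; the probability that this changes $\va$ is small for large $K$. The means of $\va_\le$ and of the truncated $\va$ have norm $O(1/(\sqrt n\delta_n))$, so we may center both vectors. Their entries have variance $O(1/n)$. The off-diagonal part then has second moment $O(\|\bD\|_{\rm F}^2/n^2)=O(1/n)$.

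The diagonal part has conditional variance $O(\delta_n^2)$. Its conditional mean is $\eta_b\sigma^2N^{-1}\sum_kD_{kk}+o(1)$, the sum being over type $\ob$. Lemma \ref{lem:stein} and \eqref{eq:energy} give
\[
N^{-1}\sum_kD_{kk}=\chi_n+o_\PP(1).
\]
This proves the claim on $\chi_n$. It also shows that the integrand at $t'=0$ is $\eta_b\sigma^2\chi_n+o_\PP(1)$.

By Lemma \ref{lem:shift}, the last statement remains true when $\kappa\vg$ is replaced by $\kappa\vg-t'\vj$ on both sides. This replacement moves $\vg$ and $\vv^\circ$ by $O_\PP(1)$ in norm, so it changes $\chi_n$ by $O_\PP(n^{-1/2})$. Hence the integrand is $\eta_b\sigma^2\chi_n+o_\PP(1)$ for each $t'$. It is bounded by $L\|\va\|\|\vj\|=O_\PP(1)$, uniformly in $t'$. By dominated convergence, \eqref{eq:integral} equals $-\eta_b\sigma^2\chi_nt+o_\PP(1)$. Together with \eqref{eq:large}, this proves \eqref{eq:decouple}.
\end{proof}

\subsection{Passing to the limit}

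\begin{lemma}[Convergence for $\kappa>0$]\label{lem:limit}
For $\kappa>0$, a $\kappa$-solution exists. For each type, the empirical law of $(\text{mark}_k,v_k)$ converges in $\mathcal W_2$, in probability, to the law of $(\text{mark},h(0))$ under any $\kappa$-solution.
\end{lemma}

\begin{proof}
Let $\bQ_n$ be the pair of empirical laws of $(\text{mark}_k,g_k,h_k)$, one for each type. These are tight, since $\E h_k(0)^2\le C$ and $h_k\in\mathcal H$. Take a subsequence along which $\bQ_n$ converges in law to a possibly random $\bQ$. We pass to further subsequences freely.

By Lemma \ref{lem:cavity}(a), $\bQ_n^\circ$ converges jointly to the same limit. The products $u_kv_k^\circ$ and $g_kv_k^\circ$ are uniformly integrable. Hence, jointly,
\[
\vu^\top\vv^\circ/n\to\eta_b\E_\ob[uh(0)],\qquad\chi_n\to\chi_\ob:=\E_\ob[gh(0)]/\kappa\in[0,L],
\]
where the expectations are taken under $\bQ$.

\emph{Step 1: the equations hold with an extra noise.} Choose $K_n\to\infty$ so slowly that the empirical mean of $(v_k^\circ)^2\one_{|v^\circ_k|\le K_n}$ over type $\ob$ converges, jointly, to $\E_\ob h(0)^2$. Call $k$ exceptional if $|v_k^\circ|>K_n$. There are $o_\PP(n)$ exceptional indices, and they are chosen independently of $\va$. So the sum of $a_k^2$ over them is $o_\PP(1)$. Up to $o_\PP(1)$, their contribution to $S_n(t)$ is therefore
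\[
\zeta_n=e_b\sum_{k\text{ exceptional}}a_k\one_{|a_k|\le1}v_k^\circ .
\]
Given the smaller system, $\zeta_n$ has mean $O(\|\vv^\circ\|^2/(nK_n))$ and variance at most
\begin{equation}\label{eq:defect}
\frac Cn\sum_k(v_k^\circ)^2\one_{|v_k^\circ|>K_n}.
\end{equation}
By \eqref{eq:energy}, $\zeta_n$ is bounded in $L^2$. Any joint limit $\zeta$ thus satisfies $\E\zeta^2<\infty$ and $\E[\zeta\mid\bQ]=0$.

Given the smaller system, $\zeta_n$ is independent of the mark of $o$, of $g_o$ and of the other entries of $\va$. Apply Lemma \ref{lem:sums} to these other entries, using a Skorokhod representation of the empirical laws. By \eqref{eq:decouple}, $S_n$ converges jointly to a process which, given $\bQ$, is \eqref{eq:S} with $\tau_bG$ replaced by $\kappa g+Z+\zeta$. Given $\bQ$, the variable $\zeta$ is independent of the other ingredients. The response $h_o$ and the field $s_o=S_n(v_o)$ converge along with $S_n$.

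By exchangeability, the conditional law of $(\text{mark}_o,g_o,h_o)$ given $\bQ_n$ is the type-$b$ component of $\bQ_n$. Testing against bounded continuous functions, this passes to the limit. So, for both types, almost every $\bQ$ is reproduced by the construction with external field $\kappa g+\zeta$.

\emph{Step 2: the extra noise vanishes.} Condition on $\bQ$. Apply Lemma \ref{lem:balance} to this construction and to a second copy in which $\phi$, $h$, $\chi$ and $\xi$ are all zero. The product $vs$ is bounded below by \eqref{eq:energy}. Also $\E[vZ]=\chi_b\E Z^2$, because $v$ depends on $(g,Z)$ only through $\kappa g+Z$ and $\E[vg]=\kappa\chi_b$. We obtain
\begin{equation}\label{eq:positive}
\sum_b\eta_\ob\E_b[v(s-\kappa g)]=\sum_b\eta_\ob\E_b[v\zeta]\ge0 .
\end{equation}
The inequality holds because $v$ is nondecreasing in the independent centered variable $\zeta$.

For a vertex $o$ of type $b$, let $\omega_b=\lim_n\E v_o^2-\E\,\E_bv^2\ge0$ be the second moment lost in the limit. Apply Fatou's lemma to $v_os_o-v_o^2/(2L)\ge-C$, and use the uniform integrability of $v_og_o$. This gives
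\[
\liminf_n\E[v_o(s_o-\kappa g_o)]\ge\E\,\E_b[v(s-\kappa g)]+\frac{\omega_b}{2L}.
\]
In the finite system, $\sum_kv_k(s_k-\kappa g_k)=0$ by \eqref{eq:energy}, and there are $(\eta_\ob+o(1))n$ vertices of type $b$. Summing over the types and using \eqref{eq:positive} yields $\sum_b\eta_\ob\,\omega_b\le0$. So $v_o^2$ is uniformly integrable for both types. Since $\|\vv-\vv^\circ\|=O_\PP(1)$ away from $o$, the quantity \eqref{eq:defect} is $o_\PP(1)$. Hence $\zeta=0$.

\emph{Step 3: conclusion.} With $\tau_bG=\kappa g+Z$, the relation $\E[vg]=\kappa\chi_b$ becomes $\E[Gv]=\tau_b\chi_b$. Thus almost every $\bQ$ gives a $\kappa$-solution. By Lemma \ref{lem:unique}, its laws of $(\text{mark},h(0))$ are deterministic and do not depend on the subsequence. Uniform integrability upgrades weak convergence to convergence in $\mathcal W_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

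\paragraph{Part (i)}
Take $\kappa$-solutions with $\kappa\to0$. By Lemma \ref{lem:unique}, their laws of $(\text{mark},h(0))$ are Cauchy in $\mathcal W_2$. Along a subsequence, the laws $Q_b$ therefore converge with second moments, and the numbers $\chi_b$ converge. By Lemma \ref{lem:sums}, the constructed triples $(\text{mark},G,h)$ converge in law. Hence the limit is a solution. Uniqueness is Lemma \ref{lem:unique} with $\kappa_1=\kappa_2=0$.

\paragraph{Part (ii)}
By Lemma \ref{lem:finite}, $\|\vv(\kappa\vg)-\vv(0)\|\le L\kappa\|\vg\|$. So the empirical laws at $\kappa$ and at $0$ are within $C\kappa$ in $\mathcal W_2$, with probability tending to one. By Lemma \ref{lem:unique}, the corresponding solutions are also within $C\kappa$. Apply Lemma \ref{lem:limit} and let $\kappa\to0$. This argument applies to both types.

\paragraph{Part (iii)}
Write $W_j=\sqrt n\,\hat w_j$. Then
\[
\hat\vw^\top\vx=(-1)^a\frac1n\sum_jm_jW_j+\sum_jW_jA_j ,
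\]
where the $A_j$ are fresh copies of $A$. By (ii), the first term tends to $(-1)^aM$, and $\max_jW_j^2=o_\PP(n)$. By (ii) and Lemma \ref{lem:classical}, the conditional characteristic function of the second term tends in probability to $\exp(-\eta\E\Psi(\theta W))$. This function is continuous, which proves the claim.

\paragraph{Part (iv)}
If $\Pi=0$, the exponent is quadratic. Suppose that $\Pi\ne0$. The L\'evy measure of $X$ is the image of $\eta\,\Pi\otimes\mathrm{Law}(W)$ under $(a,w)\mapsto aw$, restricted to $\R\setminus\{0\}$. It therefore suffices to show that $\PP(W\ne0)>0$.

By \eqref{eq:h}, $h(0)=0$ if and only if $\phi(S(0))=0$. If $W=0$ almost surely, then $S(0)=0$ for samples. By the hypothesis on $\ell'(0,\tilde y)$, a sample then has $h(0)\ne0$ with positive probability. So for a feature, $S(0)$ given $m$ has a nonzero L\'evy measure and is not almost surely zero. This contradicts $W=0$. \qed

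\subsection{Gaussian case}

We prove Corollary \ref{cor:gauss}. Let $f$ denote $h(0)$ for a sample, and put $N_0=\E[yf]$ and $V=\eta\E W^2$. With $\Pi=0$, $d=0$ and $\sigma=1$, equation \eqref{eq:h} gives affine responses with
\[
f=\frac{yM+\sqrt V\,G-T}{1+\eta\chi_\tF},\qquad W=\frac{-mN_0+(\E f^2)^{1/2}\,G}{\gamma+\chi_\tS}.
\]
The conditions on $\chi$ hold for $\chi_\tS=1/(1+\delta_0)$ and $\chi_\tF=\delta_0/\eta=1/(\gamma+\chi_\tS)$. The remaining conditions are
\begin{gather*}
N_0=\chi_\tS(M-\E[yT]),\qquad M=-\mu_*^2\chi_\tF N_0,\\
V=\mu_*^2\chi_\tF^2N_0^2+(1-h_0)\big(\E(yM-T)^2+V\big).
\end{gather*}
The first two give the stated $M$ and $\chi_\tF N_0=-\E[yT]/D_0$. We have $h_0>0$, because $1-h_0=\eta^{-1}(\delta_0/(1+\delta_0))^2$ and $\delta_0/(1+\delta_0)<\min(1,\eta)$. So the third condition has a solution $V\ge0$, and $V+M^2$ is the stated $\nu$. By Theorem \ref{thm:main}(i), this solution describes the limit. \qed

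The class sizes in \cite{source} are only assumed to satisfy $n_a/n\to\pi_a$. This gives the same limit. For the loss \eqref{eq:lpc}, changing $o(n)$ labels changes $\bJ$ by $o(1)$ in norm and adds a field of norm $o(\sqrt n)$, so Lemma \ref{lem:finite} applies.

\section{Finding optimal parameters}\label{app:stable}

We prove Proposition \ref{prop:stable}. Here $\sigma=d=0$, the measure $\Pi$ is symmetric, and $\Pi(|a|>t)=c_\alpha t^{-\alpha}$. For the squared loss, the responses of the finite system are affine. The solution constructed above therefore has affine responses. Write them as $f+r\xi$ for samples and $W+r'\xi$ for features. With $N_0=\E[yf]$, the equations read
\begin{align*}
f&=r\Big(yM+\sum_ka_kW_k-T\Big),&r&=\Big(1+\sum_ka_k^2r_k'\Big)^{-1},\\
W&=-r'\Big(mN_0+\sum_ka_kf_k\Big),&r'&=\Big(\gamma+\sum_ka_k^2r_k\Big)^{-1}.
\end{align*}
For either type, $\Sigma=\sum_ka_k^2$ is a positive $\alpha/2$-stable variable whose law does not depend on $\gamma$. We have $1\le1/r\le1+\Sigma/\gamma$ and $1\le1/(\gamma r')\le1+\Sigma/\gamma$. Comparing the objective \eqref{eq:erm} at $\hat\vw$ and at $0$ gives
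\[
\E f^2+\gamma\eta\,\E W^2\le\E T^2 .
\]

\paragraph{Mean}
As $\gamma\to\infty$, we have $\E W^2\to0$. So $M\to0$, and the stable variable $\sum_ka_kW_k$ tends to $0$ in probability. Hence $f+T\to0$ in probability. Since $f$ is bounded in $L^2$, we get $N_0\to-\E[yT]$ and $\E|f|^\alpha\to\E|T|^\alpha$. By the symmetry of the signs of the $a_k$,
\begin{equation}\label{eq:meanlimit}
\gamma M=-\mu_*^2N_0\,\E[\gamma r']\to\mu_*^2\,\E[yT].
\end{equation}

\paragraph{Scale}
Put $Y=\gamma W$, and fix $\beta\in(\alpha,2)$ with $(\beta-\alpha)/(2-\beta)<\alpha/2$. Average over the signs of the $a_k$, and use the concavity and subadditivity of $x\mapsto x^{\beta/2}$. For $\gamma\ge1$ this gives
\[
\E|Y|^\beta\le C+C\int\E\Big|\frac{\gamma af}{\gamma+a^2r}\Big|^\beta\Pi(\mathrm da)
\le C+C\gamma^{(\beta-\alpha)/2}\,\E\big[|f|^\beta r^{-(\beta-\alpha)/2}\big]\le C\gamma^{(\beta-\alpha)/2}.
\]
The second step is the substitution $a=x\sqrt{\gamma/r}$. The third is H\"older's inequality, since $\Sigma$ has all moments of order below $\alpha/2$. Consequently,
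\[
\E|Y|^\alpha=\E\min(|Y|,\sqrt\gamma)^\alpha+O(1).
\]

Let $Y_0=mN_0+\sum_ka_kf_k$. We always have $|Y|\le|Y_0|$. For fixed $\epsilon>0$, we also have $|Y|\ge|Y_0|/(1+\epsilon)$ outside the event $\Sigma>\epsilon\gamma$. That event has probability $O(\gamma^{-\alpha/2})$, so it affects the truncated moment by $O(1)$.

The sum in $Y_0$ is symmetric stable with exponent $\E|f|^\alpha|\theta|^\alpha$, and $m\in L^2$. Thus $\PP(|Y_0|>t)\sim c_\alpha\E|f|^\alpha\,t^{-\alpha}$ as $t\to\infty$, uniformly over large $\gamma$. Integrating this tail up to $\sqrt\gamma$, and then letting $\epsilon\to0$, gives
\[
\gamma^\alpha\,\E|W|^\alpha\sim\frac{\alpha c_\alpha}2\,\E|T|^\alpha\,\log\gamma .
\]
Together with \eqref{eq:meanlimit}, this proves the stated limit.

\paragraph{Optimization}
We have $\E[yT]=\E[qT]$. For $\alpha>1$, H\"older's inequality shows that the maximizers of $\E[qT]/(\E|T|^\alpha)^{1/\alpha}$ are exactly the positive multiples of $T^*$. When $|q(\pm1)|$ are distinct and nonzero, $q$ is not such a multiple.

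For $\alpha\le1$, give $T$ the sign of $q$. Put $P_\pm=\PP(\tilde y=\pm1)$ and $x_\pm=P_\pm|T(\pm1)|^\alpha$, normalized so that $x_++x_-=1$. The ratio equals
\[
\sum_\pm P_\pm^{1-1/\alpha}\,|q(\pm1)|\,x_\pm^{1/\alpha}.
\]
This function is convex, so it is maximized at an endpoint. When $|q(\pm1)|$ are distinct and nonzero, it is strictly convex for $\alpha<1$, and affine but not constant for $\alpha=1$. The interior point $T\propto q$ is then not a maximizer.

In all cases $T^*(+1)\ne T^*(-1)$, since $q(+1)>q(-1)$. So $T^*$ is of the form \eqref{eq:lpc}. Finally, $F_\alpha$ is strictly increasing, so the strict comparison of accuracies for large $\gamma$ follows from Proposition \ref{prop:acc}. \qed

\end{document}
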